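# On the Adaptive Properties of Forests with a Given Number of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

One decision tree can adapt to noise, to a data manifold and to irrelevant features. We determine what further trees contribute when the relevant features vary from region to region. Fix the dimension $d\ge2$ and the number $T$ of axis-parallel trees. (1) Every weighted sum of $N$ boxes is a sum of $T$ trees with $N^{\lambda(d,T)}$ leaves each, up to logarithms, where $\lambda(d,T)$ solves a covering problem for the simplex. No smaller exponent suffices, even to reproduce the sign. (2) As $T\to\infty$, $1/\lambda(d,T)\sim1-T^{-1/(d-1)}$ uniformly in $d$. (3) We extend the box-counting classes of Scott and Nowak to a class with effective dimension $s\ge2$ and noise exponent $\kappa\ge1$. On this class, the best rate from $n$ observations for thresholded sums of $T$ trees, with at most $n$ leaves each, has exponent exactly $\kappa/\max\{2\kappa+s-2,(s-1)\lambda(d,T)\}$. A polynomial-time classifier attains it without knowing $s$ or $\kappa$. For $\kappa=1$, the number of such trees needed to reach the minimax exponent is $s^{d-1}$, up to factors polynomial in $d$.

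## 1 Introduction

Scott and Nowak [1, 2] proved that a single dyadic decision tree converges at the rate $n^{-\kappa/(2\kappa+s-2)}$, up to logarithms. Here $\kappa$ is a noise exponent, and $s$ is the dimension of the data manifold or the number of relevant features. Their hypotheses serve one purpose: to supply a short list of boxes, most of small probability, that nearly describes the Bayes classifier.

In their examples the boxes are the leaves of a tree. If different boxes involve different features, or the same features at different precisions, they need not fit into any small tree. The usual remedy is a forest. This paper determines how many trees the remedy requires, through three results for fixed $d$ and $T$.

**Compression:** A weighted sum of $N$ boxes can be packed into $T$ trees with about $N^{\lambda(d,T)}$ leaves each. This exponent is exact for every $d\ge2$ and $T\ge1$.

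**Diminishing Returns:** The exponent equals $d$ for one tree and is asymptotic to $1/(1-T^{-1/(d-1)})$ for many. It is therefore about $d/\log T$ when $1\ll\log T\ll d$.

**Exact Rates:** For distributions described by short lists of boxes, we find the best rate exponent of forests with $T$ trees and at most $n$ leaves per tree. We attain it adaptively in polynomial time.

For example, when $s=2$ and $\kappa=1$ the minimax exponent of our class is $1/2$. One tree achieves only $1/d$, and $T$ trees achieve exactly $\min\{1/2,1/\lambda(d,T)\}$. The gap closes at roughly $2^d$ trees.

The lower bounds allow any thresholds, any real leaf values and any training method. They thus cover random forests and boosted trees with axis-parallel splits, provided every leaf contains an observation.

### 1.1 Notation

Let $(X,Y)$ take values in $[0,1]^d\times\{-1,1\}$, with $d\ge2$ and $\eta(x)=P(Y=1\mid X=x)$. A real function $f$ classifies by its sign, with $\operatorname{sign}0=1$. Its risk is $R(f)=P(\operatorname{sign}f(X)\ne Y)$. The Bayes classifier $f^*=\operatorname{sign}(2\eta-1)$ has risk $R^*$, and
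$$R(f)-R^*=\int|2\eta-1|\,I_{\{\operatorname{sign}f\ne f^*\}}\,dP_X .$$
The hinge risk $H(f)=E(1-Yf(X))_+$ has minimum $H(f^*)=2R^*$.

For $r\in\mathbb R_+^d$ we write $|r|=\sum_ir_i$, and we compare vectors coordinatewise. Lebesgue measure is $\operatorname{vol}$, and $\log$ is the natural logarithm. The constant $C$ may change from line to line.

### 1.2 Rates of Convergence for Trees and Forests

Xu, Ghosh and Tan [3] show that optimal trees adapt to piecewise sparsity and anisotropy. Chatterjee and Goswami [4] treat rectangular partitions that are not trees by means of binary space partitions, for which see [5]. Tan, Agarwal and Yu [6] show that single trees are inefficient for additive models. These results concern one tree, as does the conversion of an ensemble into a tree in [7].

The trade-off between the number and size of trees is studied in [8, 9] for unweighted votes on Boolean inputs. Averaging is known to improve the rate of Mondrian trees by smoothing them [10]. We know of no published result that gives the optimal size exponent, or the resulting rate of convergence, for every number of trees.

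Several ingredients are borrowed. Weighted sums of boxes are the rule ensembles of [11]. Our compression is related to the combination technique for sparse grids [12] and to the sorting of tuples by their degrees [13]. Its converse uses the parity argument of Minsky and Papert [14] and the cylinder intersections of Babai, Nisan and Szegedy [15].

## 2 Forests and Rule Ensembles

A *box* is a product of $d$ intervals. A *rule ensemble* with $N$ rules is a function $g=\sum_{k=1}^N\theta_kI_{B_k}$, where the weights $\theta_k$ are real and the boxes $B_k$ may overlap or be empty.

A *tree* partitions the cube recursively by tests $x_i<y$ or $x_i\le y$, and assigns a real number to each leaf. A *$T$-forest of size $K$* is a sum of $T$ trees with at most $K$ leaves each. A forest with any number of trees and $N$ leaves in total is a rule ensemble with $N$ rules.

Let $\Delta=\{\ell\in\mathbb R_+^d:|\ell|\le1\}$. Vectors $r^1,\dots,r^T\in\mathbb R_+^d$ *cover* $\Delta$ if each $\ell\in\Delta$ satisfies $\ell\le r^t$ for some $t$. Define
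$$\lambda(d,T)=\min\Big\{\max_t|r^t| : r^1,\dots,r^T\text{ cover }\Delta\Big\}.\tag{1}$$

A point is uncovered when it exceeds each $r^t$ in some coordinate $i(t)$. Covering is therefore equivalent to $\sum_i\max_{t:i(t)=i}r_i^t\ge1$ for every map $t\mapsto i(t)$, with empty maxima equal to zero. Thus (1) reduces to finitely many linear programs and has a rational solution.

One has $1<\lambda(d,T)\le\lambda(d,1)=d$. For $d=2$ the problem is to cover a unit interval by $T$ intervals of length $\lambda-1$, so $\lambda(2,T)=1+1/T$.

We use dyadic intervals in the following sense. Partition $[0,1]$ into at most $2^L$ intervals, called *atoms*, numbered in order from zero. A *dyadic interval* is a nonempty union of the atoms with indices in $[j2^h,(j+1)2^h)$, where $0\le h\le L$. Each point lies in at most $L+1$ dyadic intervals. Each interval made of atoms is a disjoint union of at most $2L$ of them. A *dyadic box* is a product of dyadic intervals, and each coordinate may have its own atoms.

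### 2.1 Packing Rules into Trees

**Theorem 1.** *Let $L=\lceil\log_2(4N+1)\rceil$. Every rule ensemble with $N$ rules is equal everywhere to a $T$-forest of size at most*
$$(2L)^{2d^2}N^{\lambda(d,T)}.\tag{2}$$
*For fixed $d$ and $T$, the forest can be computed in polynomial time.*

*Proof.* In each coordinate, take as atoms the endpoints of the boxes and the gaps they leave. Expand the ensemble over a family $\mathcal B$ of at most $M=N(2L)^d$ distinct dyadic boxes.

For $B=J_1\times\dots\times J_d\in\mathcal B$, let $m_i(B)$ count the members of $\mathcal B$ with prefix $(J_1,\dots,J_i)$. Then $M\ge m_0\ge\dots\ge m_d=1$. Hence
$$\ell_i(B)=\log_M\frac{m_{i-1}(B)}{m_i(B)}$$
defines a point $\ell(B)\in\Delta$. Take an optimal cover in (1), and assign $B$ to one index $t$ with $\ell(B)\le r^t$.

We build tree $t$ in $d$ stages, splitting only coordinate $i$ in stage $i$. We maintain the following property: after stage $i$, every cell is contained in or disjoint from $J_1\times\dots\times J_i\times[0,1]^{d-i}$, for every box assigned to $t$.

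Consider a cell at the start of stage $i$. Call a prefix $(J_1,\dots,J_{i-1})$ of an assigned box *live* if the corresponding set contains the cell. Live prefixes share a point, so there are at most $(L+1)^{i-1}$ of them.

Among assigned boxes, a given prefix has at most $M^{r_i^t}$ continuations $J_i$. Indeed, each such continuation accounts for at least a fraction $M^{-r^t_i}$ of the members of $\mathcal B$ with that prefix, and different continuations account for different members.

Split the cell at both ends of every such continuation of a live prefix. This preserves the property and creates at most $3(L+1)^{i-1}M^{r_i^t}$ cells. The final number of leaves is at most
$$3^d(L+1)^{d(d-1)/2}M^{|r^t|},$$
which is bounded by (2) because $|r^t|\le\lambda(d,T)\le d$.

Every assigned box is now a union of leaves. Give each leaf the total weight of the assigned boxes containing it. The $T$ trees then sum to the ensemble. ∎

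The vector $\ell(B)$ records how the information identifying $B$ is divided among the features. The vector $r^t$ is the amount that tree $t$ will spend on each feature.

### 2.2 The Exponent Is Exact

A general forest has more freedom than the one just built. Its trees can change their spending from place to place, their values can cancel, and only the sign of their sum matters. None of this improves the exponent.

**Theorem 2.** *Fix $d$, $T$ and $\epsilon\in(0,1)$. There are integers $q,A$ and a number $\delta>0$ such that the following holds for $N=3^{qh}$ and all large integers $h$. There is an ensemble $g$ of at most $AN$ rules, with weights $\pm1$ and half-open boxes of volume $1/N$, such that every $T$-forest $f$ of size at most $N^{\lambda(d,T)-\epsilon}$ satisfies*
$$\operatorname{vol}\{x\in F:\operatorname{sign}f(x)\ne g(x)\}\ge\delta .$$
*Here $F$ is the set of points that lie in exactly one of the boxes.*

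The proof needs a lemma. Identify the field $\mathbb F_3$ with $\{-1,0,1\}$. For $z=(z_1,\dots,z_k)\in(\mathbb F_3^m)^k$ put
$$\phi(z)=\sum_{v=1}^m\prod_{i=1}^kz_{iv}\in\mathbb F_3 .$$
A *cylinder intersection* is a set $G=\bigcap_{i=1}^kG_i$, where membership in $G_i$ does not depend on $z_i$. Draw $z_i^0,z_i^1$ independently and uniformly for each $i$. For $\omega\in\{0,1\}^k$, call $z^\omega=(z_1^{\omega_1},\dots,z_k^{\omega_k})$ a *corner*.

**Lemma 1.** *Let $1\le k\le d$, and let $G$ be a cylinder intersection of density $p$. The probability that $z^\omega\in G$ and $\phi(z^\omega)=(-1)^{|\omega|}$ for every $\omega$ is at least $(p/3)^{2^d}-D_m$, where*
$$D_m=\big(1-(2/3)^{d-1}\big)^{m/2^d}.$$

*Proof.* We use the standard inequality obtained from $k$ applications of Cauchy–Schwarz, as in [15]. If $|u_i|\le1$ and $u_i$ does not depend on $z_i$, then for any complex function $\psi$,
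$$|E\,\psi u_1\cdots u_k|^{2^k}\le E\prod_\omega\mathcal C^{|\omega|}\psi(z^\omega),\tag{3}$$
where $\mathcal C$ is complex conjugation. Taking $\psi=I_G$ and $u_i=1$ shows that all corners lie in $G$ with probability at least $p^{2^k}$.

Let $\chi$ be a nontrivial character of $\mathbb F_3$. For $\psi=\chi\circ\phi$, the right side of (3) equals
$$E\,\chi\Big(\sum_v\prod_i(z^0_{iv}-z^1_{iv})\Big)=\big(1-(2/3)^{k-1}\big)^m .$$
Thus $|E\,\chi(\phi)u_1\cdots u_k|\le D_m$.

Now expand each of the $2^k$ conditions on $\phi$ in characters. The probability in the lemma becomes an average of $3^{2^k}$ terms. The term with only trivial characters is at least $p^{2^k}$.

In any other term, choose a corner $\omega$ with a nontrivial character and condition on the variables $z_i^{1-\omega_i}$. The factor from each other corner omits a coordinate of $z^\omega$, and $I_G(z^\omega)$ is also a product of factors that each omit a coordinate. The term therefore has modulus at most $D_m$. ∎

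*Proof of Theorem 2.* Write $\lambda=\lambda(d,T)$ and choose $q>(3d+1)/\epsilon$. A *shape* is a vector $j\in\mathbb Z_+^d$ with $|j|=q$. Let $A$ be the number of shapes, and set
$$\zeta=\frac{3^{-A}}{2T(2d+1)},\qquad \alpha=\frac{3^{-A}}{2Ad^T}.$$
Choose $m$ with $D_m\le\frac12(\alpha/3)^{2^d}$. Let $h\ge Am$ satisfy $3^{-h}\le\zeta$.

*The ensemble.* Write the coordinates in base 3, ignoring the null set where this is ambiguous. For each shape $j$ and each $i$ with $j_i\ge1$, reserve a block of $m$ digits of $x_i$ among the positions $(j_i-1)h+1,\dots,j_ih$. Since $h\ge Am$, all blocks can be taken disjoint.

Let $\phi_j(x)\in\{-1,0,1\}$ be $\phi$ applied to the blocks of shape $j$. Let $g=\sum_j\phi_j$, summed over the reals.

The function $\phi_j$ is constant on each cell of the grid with sides $3^{-j_1h},\dots,3^{-j_dh}$, and this grid has $N$ cells. The cells where $\phi_j\ne0$ are our rules. Then $F$ is the set where exactly one $\phi_j$ is nonzero.

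Under Lebesgue measure the $\phi_j$ are independent. Each vanishes with probability at least $1/3$, because $E\chi(\phi)=(1-(2/3)^{k-1})^m\ge0$ for nontrivial $\chi$. So the set $F_0$ where all of them vanish has volume at least $3^{-A}$.

*A shape that every tree misses.* Let $f=\sum_tf_t$ have size $K\le N^{\lambda-\epsilon}$. Call $x$ *good* if, in every tree, its leaf has volume at least $\zeta/K$ and each $x_i$ is more than $\zeta$ times the side length away from both ends of the leaf's $i$th side. The remaining points have volume at most $T(2d+1)\zeta=3^{-A}/2$.

Fix a good $x$, and write the side lengths of its leaf in tree $t$ as $N^{-r_i^t}$. Since $1/\zeta\le N^{1/q}$, we have $|r^t|\le\lambda-\epsilon+1/q$. After adding $3/q$ to every entry, the $T$ vectors still have sums below $\lambda$. They therefore fail to cover $\Delta$. So there are $\ell\in\Delta$ and indices $i(t)$ with
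$$\ell_{i(t)}>r^t_{i(t)}+3/q\qquad\text{for all }t.$$
Choose a shape $j$ with $j_i\ge\lfloor q\ell_i\rfloor$ for all $i$. For $i=i(t)$ we obtain $j_i>qr_i^t+2$, and hence
$$3^{-(j_i-1)h}<\zeta N^{-r_i^t}.\tag{4}$$

Given $j$ and $i=i(t)$, define $U_t$ to be the set of points $y$ such that the triadic interval of length $3^{-(j_i-1)h}$ containing $y_i$ lies inside the $i$th side of $y$'s leaf in tree $t$. By (4), $x\in U_t$ for every $t$.

There are at most $Ad^T$ choices of the shape $j$ and the map $t\mapsto i(t)$. The good points of $F_0$ have volume at least $3^{-A}/2$. Hence for one choice, which we now fix, the set
$$G=\{x:\phi_{j'}(x)=0\text{ for all }j'\ne j\}\cap\bigcap_tU_t$$
has volume at least $\alpha$.

*Forcing an error.* If $x\in U_t$, changing the block of shape $j$ in coordinate $i(t)$ keeps $x$ in the same triadic interval and the same leaf of tree $t$. It therefore preserves both membership in $U_t$ and the value of $f_t$.

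Condition on all digits outside the $k$ blocks of shape $j$. The other $\phi_{j'}$ are then constant, so $G$ becomes a cylinder intersection in these blocks. Apply Lemma 1 and average over the other digits, using Jensen's inequality. We obtain $2^k$ random points $x^\omega$, each uniform on the cube. With probability at least $\frac12(\alpha/3)^{2^d}$, all of them lie in $G\cap F$ and satisfy $g(x^\omega)=(-1)^{|\omega|}$.

On this event, pairing corners in direction $i(t)$ gives $\sum_\omega(-1)^{|\omega|}f_t(x^\omega)=0$ for each $t$. Consequently $\sum_\omega(-1)^{|\omega|}f(x^\omega)=0$. If every corner were classified correctly, this sum would be strictly positive. So some corner is misclassified, and a union bound proves the theorem with $\delta=2^{-d-1}(\alpha/3)^{2^d}$. ∎

### 2.3 Evaluating the Exponent

For $\lambda>1$, let $T^*(d,\lambda)$ be the least $T$ with $\lambda(d,T)\le\lambda$.

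**Theorem 3.** *Put $\Lambda=(\lambda/(\lambda-1))^{d-1}$. For an absolute constant $C$,*
$$\frac{\Lambda}{2e(1+2d/\lambda)^{3/2}}\le T^*(d,\lambda)\le C\Lambda\,d\log d.\tag{5}$$
*Moreover, as $T\to\infty$, uniformly in $d\ge2$,*
$$\lambda(d,T)=\frac{1+o(1)}{1-T^{-1/(d-1)}}.\tag{6}$$

*Proof.* It suffices to cover the face $\Sigma=\{\ell\ge0:|\ell|=1\}$. If $|r|=\lambda$, the points of its hyperplane lying below $r$ form the set $r-(\lambda-1)\Sigma$. Conversely, any such translate that meets $\Sigma$ has $r\ge0$.

Rogers and Zong [16] show that a convex body $U\subset\mathbb R^m$ can be covered by at most $Cm\log(2m)\operatorname{vol}(U-V)/\operatorname{vol}(V)$ translates of a convex body $V$. Take $m=d-1$, $U=\Sigma$ and $V=-(\lambda-1)\Sigma$. Then $U-V=\lambda\Sigma$, and the volume ratio is $\Lambda$. This proves the upper bound.

For the lower bound we use a measure suggested by the exponential noise channel [17]. Let $\mu$ on $[0,\infty)$ have a unit atom at zero and density $\gamma e^{\gamma y}$. Then $\mu^{\otimes d}([0,r])=e^{\gamma|r|}$. The points of $\Delta$ with exactly $k\ge1$ positive entries have measure
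$$\binom dk\frac{\gamma^k}{(k-1)!}\int_0^1e^{\gamma y}y^{k-1}dy\ \ge\ \binom dk\frac{\gamma^ke^\gamma}{(k-1)!\,(\gamma+k)},$$
since $e^{y-1}\ge y$. If $T$ vectors with $|r^t|\le\lambda$ cover $\Delta$, this measure is at most $Te^{\gamma\lambda}$.

Take $\gamma=k/(\lambda-1)$, and let $\pi_k$ be the Binomial$(d,1/\lambda)$ probability of $k$. We obtain
$$T\ge\Lambda\pi_k\frac{k^ke^{-k}}{k!}\ge\frac{\Lambda\pi_k}{e\sqrt{k+1}} .$$
The resulting bound also holds for $k=0$, because $\Lambda\pi_0\le1$. By Markov's inequality, some $k\le2d/\lambda$ has $\pi_k\ge1/(2(1+2d/\lambda))$. This proves (5).

For (6), let $\Psi(y)=1/(1-e^{-y/(d-1)})$, so that $\lambda=\Psi(\log\Lambda)$. The function $\Psi$ decreases and $y\Psi(y)$ increases. Thus a factor $1+o(1)$ in its argument changes its value by a factor $1+o(1)$, uniformly in $d$.

Apply the lower bound in (5) with $\lambda=\lambda(d,T)$. Since $d/\lambda\le2\log\Lambda$, it gives $\log\Lambda\le(1+o(1))\log T$. This is the lower bound in (6).

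If $d\le(\log T)^3$, the upper bound in (6) follows by taking $\Lambda=T/(Cd\log d)$. Otherwise, divide the coordinates into $m=\lceil(\log T)^2\rceil$ nearly equal groups and cover the vector of group sums. This gives
$$\lambda(d,T)\le\lceil d/m\rceil\lambda(m,T)\le(1+o(1))\,d/\log T,$$
which suffices because $\Psi(\log T)\ge(d-1)/\log T$. ∎

## 3 Generalization Error Bounds for Forests

Our classifier fits a rule ensemble and then packs it into $T$ trees. The fit applies the square-root penalty of [1] to overlapping boxes, within an $\ell_1$-penalized hinge criterion of the kind studied in [18]. We describe it for a sample of size $2n$, which affects only constants.

In each coordinate, take as atoms the values in the first half of the sample and the gaps they leave. Let $L=\lceil\log_2(2n+1)\rceil$, and let $\mathcal D$ be the set of dyadic boxes, so that $|\mathcal D|\le2^{(L+1)d}$. Put $\xi=\log(2n\,2^{(L+1)d})$.

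Let $\hat p_B$ and $\hat H_n$ be the empirical probability of $B$ and the empirical hinge risk on the second half of the sample. For $g_\theta=\sum_{B\in\mathcal D}\theta_BI_B$, define
$$\Phi_n(\theta)=24\sum_{B\in\mathcal D}|\theta_B|\sqrt{\frac{\xi(\hat p_B+\xi/n)}n}.$$
Let $N_n$ be the largest $N$ for which (2) is at most $n$. For large $n$ we have $N_n\ge n^{1/\lambda(d,T)}/(\log n)^C$. Compute
$$\hat\theta\in\arg\min\Big\{\hat H_n(g_\theta)+\Phi_n(\theta):\ \|\theta\|_1\le\frac{N_n}{2(L+1)^d}\Big\}.\tag{7}$$
Discard the coefficients of modulus below $1/(2(L+1)^d)$. At most $N_n$ rules remain, and Theorem 1 turns them into a $T$-forest $\hat f_n$ of size at most $n$.

A box containing no observation from the second half has coefficient zero in (7). Thus (7) is a linear program with $O(n(L+1)^d)$ variables, and $\hat f_n$ is computable in polynomial time for fixed $d$ and $T$.

**Theorem 4.** *There is $C=C(d)$ such that the following holds for every distribution and all $n\ge C$. For each rule ensemble $g=\sum_k\theta_kI_{B_k}$ with $\sum_k|\theta_k|\le n^{1/\lambda(d,T)}/(\log n)^C$,*
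$$ER(\hat f_n)-R^*\le2\big(H(g)-2R^*\big)+(\log n)^C\Big[\frac1{\sqrt n}+\sum_k|\theta_k|\Big(\sqrt{\frac{P_X(B_k)}n}+\frac1n\Big)\Big].\tag{8}$$

*Proof.* Condition on the first half of the sample. Let $\bar g$ denote $g$ clipped to $[-1,1]$. Put $p_B=P_X(B)$ and
$$w_B=\sqrt{\xi(p_B+\xi/n)/n},\qquad W(\theta)=\sum_B|\theta_B|w_B .$$

*A uniform bound.* The loss $1-Y\bar g(X)$ lies in $[0,2]$ and is 1-Lipschitz in $g(X)$. Symmetrization and contraction [19] give, for independent random signs $\sigma_i$,
$$E\sup_{W(\theta)\le v}(H-\hat H_n)(\bar g_\theta)\le2v\,E\max_{B}\Big|\sum_{i=1}^n\frac{\sigma_iI_B(X_i)}{nw_B}\Big| .$$
Each sum has variance at most $1/\xi$ and terms bounded by $1/\xi$. Since $\xi\ge\log(2|\mathcal D|)$, Bernstein's maximal inequality bounds the expected maximum by $\sqrt2+1/3<2$.

Apply the bounded differences inequality at $v=2^{-j}$ for $0\le j\le\lceil\log_2n\rceil$. With probability at least $1-1/n$, every $\theta$ satisfies
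$$(H-\hat H_n)(\bar g_\theta)\le8W(\theta)+4/n+\sqrt{2\xi/n}.$$
The case $W(\theta)>1$ is trivial.

By the relative Chernoff bound, with probability at least $1-1/n$ we also have $p_B\le2\hat p_B+8\xi/n$ for every $B$. On that event $8W\le\Phi_n$.

Clipping does not increase the hinge loss, and $E\Phi_n(\theta)\le24W(\theta)$ by Jensen's inequality. Hence, for every fixed $\theta$ feasible in (7),
$$EH(\bar g_{\hat\theta})\le H(g_\theta)+24W(\theta)+C\sqrt{\xi/n}.\tag{9}$$

*Discarding coefficients.* Each point lies in at most $(L+1)^d$ dyadic boxes, so $|\hat f_n-g_{\hat\theta}|\le1/2$ everywhere. Wherever $\operatorname{sign}\hat f_n\ne f^*$, it follows that $f^*\bar g_{\hat\theta}\le1/2$. Since
$$H(\bar g)-2R^*=\int|2\eta-1|(1-f^*\bar g)\,dP_X,$$
we obtain
$$R(\hat f_n)-R^*\le2\big(H(\bar g_{\hat\theta})-2R^*\big).\tag{10}$$

*Arbitrary boxes.* Replace each $B_k$ by the largest box $B_k^-\subset B_k$ made of atoms, and divide it into at most $(2L)^d$ dyadic boxes. For a suitable $C$ the resulting coefficient vector is feasible in (7), and its value of $W$ is at most
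$$(2L)^d\sum_k|\theta_k|\sqrt{\xi(P_X(B_k)+\xi/n)/n}.$$

The replacement increases the hinge risk by at most $\sum_k|\theta_k|P_X(B_k\setminus B_k^-)$. If a new point falls in $B_k\setminus B_k^-$, then in some coordinate it is strictly smaller, or strictly larger, than all first-half values in that side of $B_k$. By exchangeability this has probability at most $2d/(n+1)$. Combining (9) and (10) and averaging over the first half proves (8). ∎

The number of trees enters (8) only by limiting the total weight of the ensembles with which $\hat f_n$ competes.

## 4 Rates of Convergence

Fix $s\ge2$, $\kappa\ge1$ and $a\ge1$, and write $\rho=s-1$. Let $\mathcal F=\mathcal F(d,s,\kappa,a)$ consist of the distributions for which, for every $N\ge1$, some ensemble $g=\sum_{k=1}^N\theta_kI_{B_k}$ satisfies:

**R1** For all $k$, $|\theta_k|\le a$ and $P_X(B_k)\le a\,k^{-1-1/\rho}$.

**R2** $H(g)-2R^*\le a\,N^{-\kappa/\rho}$.

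We call $s$ the *effective dimension*. The marginal need not have a density, and each rule may use its own features.

For large enough $a$, this class contains the box-counting classes of [1] of dimension $s\ge2$. In those classes each dyadic cube of side $1/m$ has probability $O(m^{-s})$, and the Bayes boundary meets $O(m^{s-1})$ of these cubes. When only $s$ features are relevant, the cubes are taken in those coordinates.

To verify the inclusion, subdivide the cubes that meet the boundary until their side is $1/m$. The resulting tree has $O(l^{s-1})$ leaves of side $1/l$, each of probability $O(l^{-s})$. Listing them by decreasing size gives R1, with $N=O(m^{s-1})$. With optimal labels the excess risk is $O(1/m)$, and it is $O(m^{-\kappa})$ under the noise condition used in [1, Section 5]. For functions with values $\pm1$, excess hinge risk is twice excess risk. This gives R2.

**Theorem 5.** *Fix $d,T,s,\kappa,a$.*

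*(i) There is $c>0$ such that every learning rule $f_n$ satisfies*
$$\sup_{\mathcal F}\,[ER(f_n)-R^*]\ge c\,n^{-\kappa/(2\kappa+s-2)}.$$

*(ii) For each $\epsilon>0$ and all large $n$, there is a distribution in $\mathcal F$ under which every $T$-forest $f$ of size at most $n$ satisfies*
$$R(f)-R^*\ge n^{-\kappa/((s-1)\lambda(d,T))-\epsilon}.$$
*Its marginal has density at most 2, and its labels are noiseless if $\kappa=1$.*

*Proof.* Both parts use one construction. Let $g$ have at most $AN$ rules, with weights $\pm1$ and boxes of volume $1/N$. Suppose $g=\pm1$ on a set $F$ of volume at least $\delta$. Rescale the first coordinate so that $g$ and $F$ occupy the half $x_1<1/2$. For a small constant $b\le\delta$, take
$$w=bN^{-1/\rho},\qquad 0<u\le N^{-(\kappa-1)/\rho}.$$
Spread mass $w$ uniformly on $F$, and set $2\eta-1=ug$ there. Spread the remaining mass uniformly on the other half of the cube, and set $\eta=1$ there. The density is at most 2.

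This distribution belongs to $\mathcal F$ when $b$ is small in terms of $A,\delta,\kappa$. To see this, list the half $x_1\ge1/2$ as the first rule, with weight one, followed by the rules of $g$. Each later rule has probability at most $w/(\delta N)\le(2AN)^{-1-1/\rho}$, so R1 holds.

The full list has zero excess hinge risk. When fewer rules are allowed, use only the first. Its excess hinge risk is $uw\le(2AN)^{-\kappa/\rho}$. Padding with empty boxes gives R2 for every number of rules.

For (ii), apply Theorem 2 with a small $\epsilon'$, and take the smallest $N=3^{qh}$ with $N^{\lambda(d,T)-\epsilon'}\ge n$. Let $u=N^{-(\kappa-1)/\rho}$. Every $T$-forest of size at most $n$ then has excess risk at least $\delta uw=\delta bN^{-\kappa/\rho}$. Since $N\le3^qn^{1/(\lambda(d,T)-\epsilon')}$, the claim follows.

For (i), let $g$ take arbitrary signs on $N=\lceil n^{\rho/(2\kappa+\rho-1)}\rceil$ equal slabs, with $A=\delta=1$ and $u=\frac12N^{-(\kappa-1)/\rho}$. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $3nwu^2/N\le1$. By Assouad's lemma [20], every method misidentifies a constant fraction of the signs on average. Misclassifying half of a slab costs $uw/(2N)$. The excess risk is therefore at least a constant times $uw$, which has the stated order. ∎

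## 5 Adaptive Rates for Forests

The two lower bounds have different causes. The first comes from having only $n$ observations, and the second from having only $T$ trees of size $n$. We now match the larger of the two.

### 5.1 Adapting to Dimension and Noise

**Theorem 6.** *Fix $d\ge2$, $T\ge1$, $s\ge2$, $\kappa\ge1$ and $a\ge1$, and let*
$$\beta=\frac{\kappa}{\max\{2\kappa+s-2,\ (s-1)\lambda(d,T)\}}.$$
*For a constant $C$ and all large $n$, the forest of Section 3 satisfies*
$$\sup_{\mathcal F}\,[ER(\hat f_n)-R^*]\le(\log n)^Cn^{-\beta}.$$
*No learning rule that outputs a $T$-forest of size at most $n$ achieves a larger exponent.*

*Proof.* Apply (8) to the ensemble in R1 and R2, with $N$ the integer part of
$$\min\Big\{n^{\rho/(2\kappa+\rho-1)},\ \frac{n^{1/\lambda(d,T)}}{a(\log n)^C}\Big\}.$$
The approximation term is $O(N^{-\kappa/\rho})$, which is at most $n^{-\beta}$ times a power of $\log n$.

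Since $\rho\ge1$, condition R1 gives
$$\sum_{k\le N}\sqrt{P_X(B_k)}\le\sqrt a\,N^{(\rho-1)/(2\rho)}(1+\log N).$$
Each of $N^{(\rho-1)/(2\rho)}n^{-1/2}$, $N/n$ and $n^{-1/2}$ is at most $n^{-\kappa/(2\kappa+\rho-1)}\le n^{-\beta}$. This proves the upper bound. The last assertion is Theorem 5. ∎

The construction of $\hat f_n$ uses only the data and $T$. One classifier therefore attains the optimal exponent for every $s$, $\kappa$ and $a$.

### 5.2 How Many Trees Are Needed

By Theorem 3, $\lambda(d,T)\to1$ as $T\to\infty$ with $d$ fixed. Theorems 5 and 6 then show that the unrestricted minimax exponent of $\mathcal F$ is $\kappa/(2\kappa+s-2)$, the same as for the smaller classes in [1]. Comparing the two terms in $\beta$ and using (5) gives the following.

**Corollary 1.** *Forests with $T$ trees and at most $n$ leaves per tree can attain the minimax exponent on $\mathcal F$ if and only if*
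$$T\ge T^*\Big(d,\frac{2\kappa+s-2}{s-1}\Big).$$
*For absolute constants $c,C>0$, this threshold lies between $c\,d^{-3/2}$ and $C\,d\log d$ times*
$$\Big(1+\frac{s-1}{2\kappa-1}\Big)^{d-1}.$$

For $\kappa=1$ the displayed quantity is $s^{d-1}$. Enlarging the box-counting classes to $\mathcal F$ thus leaves the minimax exponent unchanged, but raises the required number of trees from one to exponentially many in $d$.

### 5.3 When the Posterior Has Bounded Variation

The same exponent governs a classical smoothness class. For $V\ge1$, let $\mathcal V$ consist of the distributions with $\eta(x)=\nu([0,x])$, where $\nu$ is a signed measure of total variation at most $V$. The marginal is arbitrary. These posteriors have bounded Hardy–Krause variation, a condition known to give nearly dimension-free rates in regression [21].

**Theorem 7.** *Fix $d$, $T$ and $V$. On $\mathcal V$, the minimax excess risk is $n^{-1/3+o(1)}$. Among learning rules that output a $T$-forest of size at most $n$, it is*
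$$n^{-1/\max\{3,\lambda(d,T)\}+o(1)}.$$

*Proof.* By [22], every probability measure on the cube agrees with some $N$-point empirical measure to within $C_d(\log2N)^{(3d+1)/2}/N$ on all boxes $[0,x]$. Apply this to the normalized positive and negative parts of $\nu$. It shows that $2\eta-1$ is uniformly within $N^{-1+o(1)}$ of an ensemble with $2N+1$ rules. The sign of that ensemble has excess risk at most $N^{-1+o(1)}$.

Signs of such ensembles induce $n^{O(N)}$ labelings of $n$ points. Indeed, each box has at most $(n+1)^{2d}$ traces, and the weights then define a halfspace in dimension $2N+1$. By the Vapnik–Chervonenkis inequality, empirical risk minimization over these ensembles has expected excess risk at most
$$N^{-1+o(1)}+C\sqrt{N\log n/n}.$$
Taking $N=\lfloor n^{1/3}\rfloor$ gives the unrestricted upper bound. Taking $N=\lfloor\min\{n^{1/3},N_n/3\}\rfloor$ and applying Theorem 1 gives the upper bound for forests.

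For the lower bounds, let $X$ be uniform and put $\eta=1/2+bg/N$. The indicator of a half-open box is the distribution function of a signed measure of variation at most $2^d$. So if $g$ has at most $AN$ such rules with weights $\pm1$, the distribution lies in $\mathcal V$ for $b=2^{-d-1}/A$.

With $g$ from Theorem 2 and $N$ of order $n^{1/(\lambda(d,T)-\epsilon)}$, every $T$-forest of size at most $n$ has excess risk at least $2b\delta/N$. With arbitrary signs on $N=\lceil n^{1/3}\rceil$ slabs, one sign change has divergence $O(nb^2/N^3)$. Assouad's lemma then gives the bound $cn^{-1/3}$ for all learning rules. ∎

By (5), the number of such trees needed to attain the exponent $1/3$ is $(3/2)^{d-1}$, up to factors polynomial in $d$.

## 6 Conclusion

One covering problem for the simplex determines how efficiently $T$ trees can represent a rule ensemble. It also gives the exact rate exponent of forests with at most $n$ leaves per tree, both on an extension of the box-counting classes and under bounded Hardy–Krause variation. On the first class, a linear program followed by an explicit compression attains this exponent adaptively.

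The rate results are worst-case statements for fixed $d$ and $T$. Their constants and logarithmic factors grow quickly with $d$, and the forest lower bounds lose a factor $n^\epsilon$. They do not cover oblique splits, and they do not show that greedy training attains the upper bounds.
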